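# Ranking Against a Monotone Adversary Without a Parametric Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ranking from pairwise comparisons when each pair of $n$ items is compared with probability $p$ and a monotone adversary then adds comparisons of its choice. Existing guarantees in this setting assume the logistic link of the Bradley–Terry–Luce model. We assume only that the advantage of one item over another keeps its sign, and changes by at most a constant factor, as the opponent used to measure it varies. This holds for every unknown link whose slope is bounded above and away from zero. When $np\ge n^{\alpha}$ for a fixed $\alpha>0$, our polynomial-time algorithm correctly orders all items whose average winning probabilities differ by order $\sqrt{\log n/(np)}$. This is optimal even with a known link and no adversary. Under a smoothness condition, the same rate holds within a factor $\log^2 n$ down to polylogarithmic values of $np$. We also show that under strong stochastic transitivity alone, the threshold for top-$K$ recovery is $1/(p^2\sqrt n)$, up to a factor $\sqrt{\log n}$. For a constant gap, the adversary thus raises the required number of random comparisons from order $n\log n$ to about $n^{7/4}$.

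**Key words:** top-$K$ ranking, semi-random models, unknown link function, strong stochastic transitivity

## 1. Introduction

The top-$K$ ranking problem asks for the $K$ best of $n$ items, given noisy comparisons between some of the pairs. If the pairs are sampled uniformly at random, no model for the outcomes is needed, because counting wins is already optimal. We consider the semi-random version of the problem. An adversary sees the random pairs and adds any others, and the decision maker is not told which pairs were added. All comparisons are then carried out honestly.

This setting describes data that mix a random component with an uncontrolled one, such as a leaderboard on which some matchups are requested by participants. Counting wins fails on such data, because an item can be given many weak opponents. The usual correction for opponent strength is to fit a parametric model, but it is accurate only if the link between strengths and winning probabilities is specified correctly. We ask whether the optimal rate can be attained when neither the schedule nor the link can be trusted.

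**Literature Review.** Under uniform sampling and the Bradley–Terry–Luce (BTL) model, the top $K$ items can be recovered when the gap below them is of order $\sqrt{\log n/(np)}$, and this order is necessary (Chen and Suh 2015, Chen et al. 2019). Shah and Wainwright (2018) proved that counting wins attains the same rate for arbitrary winning probabilities.

The standard nonparametric alternative to the BTL model is strong stochastic transitivity (SST); see Shah et al. (2017) for estimation and Chen et al. (2017) for top-$K$ recovery. Pananjady et al. (2020) studied SST matrices on fixed comparison graphs under an average squared loss. They found a sharp difference between worst-case and random assignments of items to vertices. Fang et al. (2026) survey further work, including models with an unspecified link.

Monotone adversaries go back to Blum and Spencer (1995) and Feige and Kilian (2001). Moitra et al. (2016) showed that they can shift an information-theoretic threshold. Yang et al. (2024) introduced them to top-$K$ ranking and obtained a nearly optimal guarantee for a reweighted maximum likelihood estimator. Lee et al. (2026) analyzed spectral ranking under semi-random sampling, and Yang and Ma (2026) and Han et al. (2026) proved entrywise bounds for unweighted estimators on general graphs. These four ranking papers all assume the BTL model. We know of no earlier guarantee against a monotone adversary for an unknown link, or for the SST class.

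**Our Contribution.** We determine the threshold in both cases, up to the factors shown below.

| Winning probabilities | Range of $np$ | Sufficient gap | Necessary gap |
|---|---|---|---|
| Bounded slope ratio | $np\ge n^{\alpha}$ | $\sqrt{\log n/(np)}$ | $\sqrt{\log n/(np)}$ |
| Bounded slope ratio, smooth | $np\gtrsim\log^7 n$ | $\big(\tfrac{\log n}{\log np}\big)^2\sqrt{\log n/(np)}$ | $\sqrt{\log n/(np)}$ |
| SST only | $np\le n/4$ | $\sqrt{\log n}/(p^2\sqrt n)$ | $\min\{1,1/(p^2\sqrt n)\}$ |

Our algorithm never estimates a link. It repeatedly reweights the comparisons so that all items face nearly the same distribution of estimated opponent strengths. The main difficulty is that the adversary can attach an item to exactly those opponents whose estimates are wrong. Expansion of the weighted graph makes such items rarer in every round, and a narrow reference group of items keeps the remaining errors from compounding.

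Several ingredients come from earlier work. Reweighting a semi-random graph into an expander is due to Cheng and Ge (2018) and was used for ranking by Yang et al. (2024). Splitting an error into a part that is small in $\ell_\infty$ and a part that is small in $\ell_2$ resembles the short-flat decomposition of Kelner et al. (2023). Bounding bias by a Wasserstein imbalance is familiar from covariate matching (Kallus 2020), and our update has the form of the rating equations of Massey (1997). Describing a link only through the range of its slopes is common in generalized linear bandits (Filippi et al. 2010), where Kazerouni and Wein (2019) apply it to gaps.

Section 2 defines the model. Section 3 presents the algorithm and Section 4 analyzes it. Section 5 proves the lower bounds and treats the SST class, and Section 6 lists the questions that remain.

## 2. Problem Formulation

There are $n\ge3$ items. Item $i$ beats item $j$ with an unknown probability $P_{ij}$, where $P_{ij}+P_{ji}=1$ and $P_{ii}=1/2$. The Borda score of item $i$ is $\tau_i=n^{-1}\sum_kP_{ik}$. We write $\Gamma_K$ for the difference between the $K$th and $(K+1)$st largest Borda scores.

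The sampling model is that of Yang et al. (2024), with one comparison per edge. A graph $G_0$ on $[n]$ contains each pair independently with probability $p$. A possibly randomized adversary, who knows $P$ and $G_0$, selects a graph $G\supseteq G_0$. Each edge $\{i,j\}$ of $G$ then produces an independent outcome $Y_{ij}=1-Y_{ji}\sim\mathrm{Bernoulli}(P_{ij})$. The decision maker knows $p$ and observes $G$ and the outcomes. We set $Y_{ii}=1/2$.

**Definition 1.** An algorithm that returns scores $s\in\mathbb R^n$ has *resolution* $\Gamma$ on a class of matrices if, for every $P$ in the class and every adversary,
$$\mathbb P\big[\,s_i>s_j\ \text{ for all } i,j \text{ with } \tau_i-\tau_j\ge\Gamma\,\big]\ge1-n^{-2}.$$

Such an algorithm recovers the top $K$ items simultaneously for all $K$ with $\Gamma_K\ge\Gamma$.

Our assumptions concern the gap between items $i$ and $j$ as measured through an opponent $k$,
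$$\Delta_k(i,j)=P_{ik}-P_{jk}.$$
The matrix $P$ is *SST* if, for each $i$ and $j$, these gaps are all nonnegative or all nonpositive.

**Definition 2.** Let $\kappa,\beta\ge1$. An SST matrix is *$\kappa$-regular* if, for all $i,j,k,l$,
$$|\Delta_k(i,j)|\le\kappa\,|\Delta_l(i,j)|.\tag{1}$$
It is *$(\kappa,\beta)$-regular* if, in addition,
$$|\Delta_k(i,j)|\le\big(1+\beta|P_{kl}-\tfrac12|\big)\,|\Delta_l(i,j)|.\tag{2}$$

Condition (2) says that evenly matched opponents measure nearly the same gap.

As an example, let $P_{ij}=W(\theta_i,\theta_j)$, where the $\theta_i$ lie in an interval on which $W(x,y)+W(y,x)=1$ and $0<c_1\le\partial_1W\le c_2$. Then
$$\Delta_k(i,j)=\int_{\theta_j}^{\theta_i}\partial_1W(x,\theta_k)\,dx,$$
so (1) holds with $\kappa=c_2/c_1$. If also $|\partial_1\partial_2W|\le c_3$, then (2) holds with $\beta=\max\{1,c_3/c_1^2\}$, because $|P_{kl}-\frac12|\ge c_1|\theta_k-\theta_l|$. Taking $W(x,y)=F(x-y)$ covers the BTL and Thurstone models with bounded scores, as well as any unknown link $F$ with these derivative bounds.

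Averaging (1) over $k$ and $l$ shows that, for any probability vectors $u$ and $u'$,
$$\Big|\sum_ku_k\Delta_k(i,j)\Big|\le\kappa\Big|\sum_ku'_k\Delta_k(i,j)\Big|.\tag{3}$$
For the uniform vector, the sum equals $\tau_i-\tau_j$.

We use the normalized norm $\|x\|=(n^{-1}\sum_ix_i^2)^{1/2}$ and write $J=n^{-1}\mathbf 1\mathbf 1^\top$. The $i$th row of a matrix $w$ is $w_i$. Inequalities, absolute values and positive parts of vectors and matrices are entrywise.

## 3. The Proposed Algorithm

The algorithm has three stages:

1. Use rough scores to select a large *anchor* group of items of similar strength.
2. Estimate each item's winning probability against the anchor, accurately for most items.
3. Repeatedly reweight the opponents of each item to resemble the anchor, and update the estimates.

Subsection 3.1 defines the weights and Subsection 3.2 states the algorithm.

### 3.1. Weights and Imbalance

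Let
$$R=2+\Big\lceil\frac{3\log n}{\log(np)}\Big\rceil,\qquad d=\frac{np}{R},\qquad \epsilon=20\sqrt{\frac{\log n}{d}}.\tag{4}$$
The algorithm gives every pair an independent uniform label in $[R]$. Round $r$ uses the graph $G_r$ formed by the edges of $G$ with label $r$.

Let $\mathcal A_r$ be the set of $n\times n$ matrices $a$, supported on the diagonal and the edges of $G_r$, such that
$$0\le a_{ij}\le 2/d,\qquad a\mathbf 1=\mathbf 1,\qquad\|a-J\|_{\rm op}\le\epsilon.$$
For an integer parameter $M\ge1$, let
$$\mathcal W_r=\{w:\ w\mathbf 1=\mathbf 1\ \text{ and }\ 0\le w\le Ma\ \text{ for some }a\in\mathcal A_r\}.$$

The anchor will be a set of at least $n/M$ items, and $v$ denotes the uniform probability vector on it. Thus
$$nv_j\le M\ \text{ for all } j,\qquad\|nv\|\le\sqrt M.\tag{5}$$
The *imbalance* of a probability vector $u$ with respect to scores $s\in\mathbb R^n$ is
$$b(u;s)=\int_{\mathbb R}\Big|\sum_j(u_j-v_j)\mathbf 1\{s_j>t\}\Big|\,dt.$$
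This is the Wasserstein-1 distance between $\sum_ju_j\delta_{s_j}$ and $\sum_jv_j\delta_{s_j}$. It is convex and piecewise linear in $u$. We use two standard properties of this distance:
$$|f_j-f_l|\le L|s_j-s_l|\ \text{ for all } j,l\quad\Longrightarrow\quad|(u-v)^\top f|\le L\,b(u;s),\tag{6}$$
$$|b(u;s)-b(u;s')|\le(u+v)^\top|s-s'|.\tag{7}$$

### 3.2. The Algorithm

**Algorithm 1 (Anchored balancing).** *Input:* $G$, $Y$, $p$, $M$ and tolerances $\zeta_3,\dots,\zeta_R$.

1. Choose any $a\in\mathcal A_1$ and set $\hat\tau_i=\sum_ja_{ij}Y_{ij}$. Partition $[0,1]$ into $M$ intervals of equal length. The anchor consists of the items whose values $\hat\tau_i$ lie in the most populated interval.
2. Choose any $a\in\mathcal A_2$ and set $s^{(2)}_i=\sum_ja_{ij}\,nv_j\,(Y_{ij}-\frac12)$.
3. For $r=3,\dots,R$, choose
$$w\in\operatorname*{argmin}_{w\in\mathcal W_r}\ \sum_i\big(b(w_i;s^{(r-1)})-\zeta_r\big)_+^2\tag{8}$$
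and set
$$s^{(r)}_i=\sum_jw_{ij}\big(Y_{ij}-\tfrac12+s^{(r-1)}_j\big).\tag{9}$$
4. Return $s^{(R)}$.

The weights in round $r$ are chosen without looking at the outcomes on $G_r,\dots,G_R$. If a feasible set is empty, the algorithm stops and returns arbitrary scores. Each round solves a semidefinite program of polynomial size.

The algorithm estimates the *anchored scores*
$$\sigma_i=\sum_kv_k\big(P_{ik}-\tfrac12\big).$$
By (3), these order the items as the Borda scores do, and $|\sigma_i-\sigma_j|\ge|\tau_i-\tau_j|/\kappa$. If $P_{ij}-\frac12$ were equal to $\sigma_i-\sigma_j$, then (9) would average the previous errors and add fresh noise. The balancing step (8) controls the departure from this identity,
$$Q_{ij}=P_{ij}-\tfrac12-\sigma_i+\sigma_j.$$
Antisymmetry of $P-\frac12$ gives $v^\top\sigma=0$, and hence $\sum_jv_jQ_{ij}=0$ for every $i$.

## 4. Theoretical Analysis

Subsection 4.1 contains all the probabilistic arguments. Subsection 4.2 states the main guarantee and derives it deterministically from them. In this section $P$ is $\kappa$-regular, and we number the items so that $\tau_1\ge\dots\ge\tau_n$.

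### 4.1. A High-Probability Event

**Proposition 1.** *Suppose that $\epsilon\le1$. With probability at least $1-n^{-2}$, the following hold for every $r\in[R]$.*

*(i) Some $a^\circ\in\mathcal A_r$ satisfies $\big|\sum_{j\le m}(a^\circ_{ij}-1/n)\big|\le\epsilon$ for all $i$ and $m$.*

*(ii) Let $c_{ij}$ be the coefficient of $Y_{ij}$ in the round-$r$ estimate for item $i$. For every $i$, the quantity $\big|\sum_jc_{ij}(Y_{ij}-P_{ij})\big|$ is at most $\epsilon$ if $r=1$, at most $M\epsilon$ if $r=2$, and at most $\sqrt M\epsilon$ if $r\ge3$.*

*Proof.* The edges of $G_0$ with label $r$ form an Erdős–Rényi graph with edge probability $d/n$, and this graph is contained in $G_r$. Let $Z$ be its adjacency matrix, with independent $\mathrm{Bernoulli}(d/n)$ entries placed on the diagonal. Then $\mathbb EZ=dJ$. Put $\Lambda=\epsilon d/4=5\sqrt{d\log n}$, so that $\Lambda\le d/4$.

The matrix Bernstein inequality (Tropp 2012) states that a sum of independent, centered, symmetric $n\times n$ matrices $X_e$ with $\|X_e\|_{\rm op}\le1$ and $\|\sum_e\mathbb EX_e^2\|_{\rm op}\le d$ has norm above $\Lambda$ with probability at most $2n\exp(-\Lambda^2/(2d+2\Lambda/3))$. Here the exponential is at most $n^{-10}$. This inequality and its scalar version show that, except with probability $4n^{-8}$,
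$$\|Z-dJ\|_{\rm op}\le\Lambda,\qquad\Big|\sum_{j\le m}Z_{ij}-\frac{dm}n\Big|\le\Lambda\quad\text{for all }i,m.$$

Let $D$ be the diagonal matrix of row sums of $Z$, and let $a^\circ=D^{-1}Z$. We have $|D_{ii}-d|\le\Lambda$, so $D_{ii}\ge3d/4$ and $a^\circ_{ij}\le2/d$. Moreover,
$$a^\circ-J=D^{-1}(Z-dJ)+D^{-1}(dI-D)J.$$
Both the operator norm of this matrix and its partial row sums are therefore bounded by $2\Lambda/(3d/4)=2\epsilon/3$. This proves (i).

For (ii), condition on $G_0$, $G$, the labels and the outcomes used before round $r$. The coefficients are then fixed, and the outcomes in row $i$ are independent. The sum $\sum_jc_{ij}^2$ is at most $2/d$, $2M^2/d$ and $2M/d$ in the three cases. By Hoeffding's inequality, each bound fails with probability at most $2e^{-d\epsilon^2}=2n^{-400}$. Since $\epsilon\le1$ implies $R\le n/400$, a union bound completes the proof. ∎

We denote the event in Proposition 1 by $\mathcal E$.

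### 4.2. An Upper Bound on the Resolution

**Theorem 1.**

*(a) For $\kappa\ge1$ and $\alpha\in(0,1]$ there is a constant $C=C(\kappa,\alpha)$ with the following property. If $n\ge C$ and $np\ge n^\alpha$, then Algorithm 1 with $M=1$ and $\zeta_r=(10\kappa)^{r-2}\epsilon$ has resolution*
$$C\sqrt{\frac{\log n}{np}}$$
*on the $\kappa$-regular matrices.*

*(b) For $\kappa,\beta\ge1$ there is a constant $C=C(\kappa,\beta)$ with the following property. If $np\ge C\log^7n$, then Algorithm 1 with $M=\lceil80\kappa^2\beta R\rceil$ and $\zeta_r=25\kappa M\sqrt R\,\epsilon$ has resolution*
$$C_0\,\kappa^5\beta\Big(\frac{\log n}{\log np}\Big)^2\sqrt{\frac{\log n}{np}}$$
*on the $(\kappa,\beta)$-regular matrices, where $C_0$ is a universal constant.*

Neither bound depends on how many edges the adversary adds. Part (a) matches, up to a constant, the rate for the BTL model under uniform sampling. Its constant grows exponentially in $1/\alpha$, because each round may multiply the error by a factor of order $\kappa$. In part (b), the narrow anchor reduces this factor to $1+O(1/R)$, which permits polylogarithmic degrees.

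The proof uses four lemmas, all of which assume that $\epsilon\le1$ and that $\mathcal E$ occurs. The first shows that the two initial rounds are accurate in $\ell_2$.

**Lemma 1.** *We have $\|\hat\tau-\tau\|\le3\kappa\epsilon$. Moreover, $|s^{(2)}-\sigma|\le M\epsilon\mathbf 1+x$ for some $x\ge0$ with $\|x\|\le2\kappa\sqrt M\epsilon$.*

*Proof.* For $a\in\mathcal A_r$ and $g\in\mathbb R^n$, define
$$x_i=\Big|\sum_j(a_{ij}-1/n)\,g_j\,(P_{ij}-\tfrac12)\Big|.$$
Telescoping gives
$$P_{ij}-\tfrac12=(P_{in}-\tfrac12)-\sum_{m<n}\Delta_i(m,m+1)\mathbf 1\{j\le m\},$$
and $0\le\Delta_i(m,m+1)\le\kappa(\tau_m-\tau_{m+1})$ by (3). Let $g^{m}$ be $g$ with its coordinates beyond $m$ set to zero. Then
$$x\le\tfrac12|(a-J)g|+\kappa\sum_{m<n}(\tau_m-\tau_{m+1})\,|(a-J)g^{m}|.$$
Since $\|g^m\|\le\|g\|$ and $\tau_1-\tau_n\le1$, it follows that $\|x\|\le2\kappa\epsilon\|g\|$. Apply this with $g=\mathbf 1$ in round 1 and with $g=nv$ in round 2. The claims follow from (5) and Proposition 1(ii). ∎

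The next lemma shows that balanced weights exist, even though the anchor depends on the data.

**Lemma 2.** *For every $r$, some $w^\circ\in\mathcal W_r$ satisfies $b(w^\circ_i;\sigma)\le M\epsilon$ for all $i$.*

*Proof.* The scores $\sigma_j$ are nonincreasing in $j$ and lie in $[-\frac12,\frac12]$. By Proposition 1(i), the distributions of $\sigma_j$ under the uniform vector and under $a_i^\circ$ are within Wasserstein-1 distance $\epsilon$. Hence there is a coupling $\pi^i$ of these two vectors with $\sum_{k,j}\pi^i_{kj}|\sigma_k-\sigma_j|\le\epsilon$, where $k$ has the uniform marginal.

Set $w^\circ_{ij}=\sum_knv_k\pi^i_{kj}$. Then $w_i^\circ$ is a probability vector, and $w^\circ\le Ma^\circ$ by (5). The array $(nv_k\pi^i_{kj})_{k,j}$ couples $v$ with $w^\circ_i$ at a cost of at most $M\epsilon$. ∎

The third lemma expresses the expansion of the weights.

**Lemma 3.** *Let $w\in\mathcal W_r$, $\xi>0$, $x\ge0$ and $\|x\|\le\xi$. Then $v^\top x\le\sqrt M\xi$, and*
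$$wx\le\sqrt M\xi\,\mathbf 1+x^w\quad\text{for some }x^w\ge0\text{ with }\|x^w\|\le M\epsilon\xi.$$

*Proof.* The first claim follows from (5) and the Cauchy–Schwarz inequality. For the second, let $\lambda=\sqrt M\xi/2$ and $g=(x-\lambda\mathbf 1)_+$. Because $g_j\le x_j^2/(4\lambda)$, we have $MJg\le\lambda\mathbf 1$. Choose $a\in\mathcal A_r$ with $w\le Ma$. Then
$$wx\le\lambda\mathbf 1+Mag\le2\lambda\mathbf 1+M|(a-J)g|.$$
The last term has norm at most $M\epsilon\|g\|\le M\epsilon\xi$. ∎

The fourth lemma bounds the departure from additivity. It is the only place where (2) is used.

**Lemma 4.** *There is a vector $L\in[0,\kappa]^n$ such that, for every $i$ and every probability vector $u$,*
$$\Big|\sum_ju_jQ_{ij}\Big|\le L_i\,b(u;\sigma),\qquad u^\top L\le\eta+\gamma\,b(u;\sigma).\tag{10}$$
*One may always take $(\eta,\gamma)=(\kappa,0)$. If $P$ is $(\kappa,\beta)$-regular and $6\kappa M^{3/2}\epsilon\le1$, one may take $(\eta,\gamma)=(2\kappa^2\beta/M,\ \kappa\beta)$.*

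*Proof.* Recall that $\sum_jv_jQ_{ij}=0$. By (6), the first inequality in (10) follows if $|Q_{ij}-Q_{il}|\le L_i|\sigma_j-\sigma_l|$ for all $j,l$. We have
$$Q_{ij}-Q_{il}=(\sigma_j-\sigma_l)-\Delta_i(j,l)=\sum_kv_k\big(\Delta_k(j,l)-\Delta_i(j,l)\big).\tag{11}$$
The numbers $\sigma_j-\sigma_l$ and $\Delta_i(j,l)$ have the same sign, and $|\Delta_i(j,l)|\le\kappa|\sigma_j-\sigma_l|$ by (3). Thus $L_i=\kappa$ is valid, which proves the first assertion.

Under (2), applied with $k$ and $i$ in both orders,
$$|\Delta_k(j,l)-\Delta_i(j,l)|\le\beta|P_{ik}-\tfrac12|\,|\Delta_i(j,l)|\le\kappa\beta|P_{ik}-\tfrac12|\,|\sigma_j-\sigma_l|.$$
By (11), we may therefore take $L_i=\min\{\kappa,\kappa\beta f_i\}$, where $f_i=\sum_kv_k|P_{ik}-\frac12|$.

The SST property gives $|f_i-f_j|\le\sum_kv_k|\Delta_k(i,j)|=|\sigma_i-\sigma_j|$. Hence $u^\top f\le v^\top f+b(u;\sigma)$ by (6). It remains to bound $v^\top f$. By (3), $|P_{ik}-\frac12|=|\Delta_k(i,k)|\le\kappa|\tau_i-\tau_k|$. The values $\hat\tau_i$ of two anchor items differ by at most $1/M$. Lemma 1 and (5) now give
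$$v^\top f\le\kappa\Big(\frac1M+2v^\top|\hat\tau-\tau|\Big)\le\kappa\Big(\frac1M+6\kappa\sqrt M\epsilon\Big)\le\frac{2\kappa}M.\qquad∎$$

Fix $L$, $\eta$ and $\gamma$ as in Lemma 4. Call a vector $s$ *$(t,z,\xi)$-accurate* if
$$|s-\sigma|\le t\mathbf 1+zL+x\quad\text{for some }x\ge0\text{ with }\|x\|\le\xi.$$
The vector $x$ accounts for the few items that may have large errors. The following theorem shows that one round shrinks it by a factor of order $\kappa M\epsilon$.

**Theorem 2.** *Suppose that $\epsilon\le1$, that $\mathcal E$ occurs, and that $s^{(r-1)}$ is $(t,z,\xi)$-accurate, where $r\ge3$ and*
$$\gamma z\le\tfrac12,\qquad t+\eta z+\sqrt M\xi+M\epsilon\le\zeta_r/2.\tag{12}$$
*Then $s^{(r)}$ is $(t',\,4\zeta_r,\,7\kappa M\epsilon\xi)$-accurate, where*
$$t'=t+\eta z+\sqrt M(\xi+\epsilon)+4\gamma z\zeta_r.\tag{13}$$

*Proof.* Write $s=s^{(r-1)}$, $e=|s-\sigma|$, $\zeta=\zeta_r$ and $h=t+\eta z+\sqrt M\xi$. By Lemmas 3 and 4, every $w\in\mathcal W_r$ satisfies
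$$(we)_i\le h+\gamma z\,b(w_i;\sigma)+x^w_i,\qquad\|x^w\|\le M\epsilon\xi.\tag{14}$$
Since $b(v;\sigma)=0$, the same lemmas give $v^\top e\le h$.

We first bound the optimal value of (8). For the weights of Lemma 2, inequalities (7), (14) and (12) yield
$$b(w^\circ_i;s)\le M\epsilon+\big(h+\tfrac12M\epsilon+x_i^{w^\circ}\big)+h\le\zeta+x_i^{w^\circ}.$$
Let $w$ now be the minimizer in (8), and let $y_i=(b(w_i;s)-\zeta)_+$. Optimality implies $\|y\|\le\|x^{w^\circ}\|\le M\epsilon\xi$.

Next we bound the true imbalance $B_i=b(w_i;\sigma)$. By (7) and (14),
$$B_i\le(\zeta+y_i)+\big(h+\tfrac12B_i+x^w_i\big)+h.$$
Because $2h\le\zeta$, this gives
$$B_i\le4\zeta+2(y_i+x_i^w).\tag{15}$$

Finally, (9) can be written as
$$s^{(r)}_i-\sigma_i=\sum_jw_{ij}(Y_{ij}-P_{ij})+\sum_jw_{ij}(s_j-\sigma_j)+\sum_jw_{ij}Q_{ij}.$$
We bound the three sums by Proposition 1(ii), (14) and (10), respectively, and then apply (15):
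$$\begin{aligned}|s^{(r)}_i-\sigma_i|&\le\sqrt M\epsilon+h+x_i^w+(\gamma z+L_i)B_i\\&\le t'+4\zeta L_i+\big[x^w_i+(1+2\kappa)(y_i+x^w_i)\big].\end{aligned}$$
The vector in brackets has norm at most $(3+4\kappa)M\epsilon\xi\le7\kappa M\epsilon\xi$. ∎

*Proof of Theorem 1.* Let $\rho=7\kappa M\epsilon$. In part (a), $R\le3+3/\alpha$. In part (b), $R\le6\log n$ and $M\le81\kappa^2\beta R$, so $\rho$ is at most a constant multiple of $\log^2n/\sqrt{np}$. In both parts, taking $C$ large ensures that
$$\rho\le(np)^{-1/6}\le\tfrac12.$$
In particular $\epsilon\le1$. We work on the event $\mathcal E$.

By Lemma 1, $s^{(2)}$ is $(t_2,z_2,\xi_2)$-accurate with $t_2=M\epsilon$, $z_2=0$ and $\xi_2=2\kappa\sqrt M\epsilon$. For $r\ge3$, define $t_r$ by (13), and set $z_r=4\zeta_r$ and $\xi_r=\rho^{r-2}\xi_2$. We verify that (12) holds in every round and that $t_R\le\zeta_R/2$.

*Part (a).* Take $(\eta,\gamma)=(\kappa,0)$. Since $M=1$, condition (12) in round $r$ says exactly that $t_r\le\zeta_r/2$. We have $t_3=2\epsilon+2\kappa\epsilon\le\zeta_3/2$. If $t_r\le\zeta_r/2$, then
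$$t_{r+1}\le\tfrac12\zeta_r+4\kappa\zeta_r+3\kappa\epsilon\le5\kappa\zeta_r=\tfrac12\zeta_{r+1},$$
because $\zeta_r\ge10\kappa\epsilon$.

*Part (b).* Write $\zeta$ for the common tolerance. For large $C$, the hypothesis $np\ge C\log^7n$ gives
$$6\kappa M^{3/2}\epsilon\le1,\qquad\kappa\beta\zeta\le\frac1{160R}.$$
Indeed, these require $np$ to exceed constant multiples of $R^4\log n$ and $R^6\log n$, respectively. Lemma 4 thus applies with $\eta\le1/(40R)$ and $\gamma\zeta\le1/(160R)$. For $z\le4\zeta$, we obtain $\gamma z\le\frac12$ and
$$\eta z+4\gamma z\zeta\le\frac{\zeta}{5R}.$$
Now sum (13), using $\sum_r\xi_r\le4\kappa\sqrt M\epsilon$ and $M\ge R$. For every $r\le R$,
$$t_r+M\epsilon\le2M\epsilon+\frac\zeta5+4\kappa M\epsilon+R\sqrt M\epsilon\le\frac\zeta5+7\kappa M\sqrt R\,\epsilon=0.48\,\zeta.$$
The left side of the second inequality in (12) is at most $t_r+M\epsilon$, so (12) holds.

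*Conclusion.* In both parts, Theorem 2 and induction show that $s^{(R)}$ is $(t_R,4\zeta_R,\xi_R)$-accurate. The choice of $R$ gives $\rho^{R-2}\le n^{-1/2}$. Every coordinate of the final vector $x$ is therefore at most $\sqrt n\,\xi_R\le\xi_2\le\zeta_R/5$. Hence
$$\max_i|s^{(R)}_i-\sigma_i|\le\tfrac12\zeta_R+4\kappa\zeta_R+\tfrac15\zeta_R\le5\kappa\zeta_R.$$
If $\tau_i-\tau_j\ge11\kappa^2\zeta_R$, then $\sigma_i-\sigma_j\ge11\kappa\zeta_R$, and so $s^{(R)}_i>s^{(R)}_j$. Substituting the values of $\zeta_R$, $M$, $R$ and $\epsilon$ proves both claims. ∎

The programs need not be solved exactly. The proof uses the minimizer of (8) only through its feasibility and its comparison with $w^\circ$, and the matrix $a^\circ$ meets the norm constraint with slack $\epsilon/3$. An additive error of $n^{-2}$ in $\|y\|$ increases each $\xi_r$ by at most $6\kappa n^{-2}$, which the inequalities above absorb. The ellipsoid method therefore implements Algorithm 1 in polynomial time.

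## 5. Lower Bounds and the Role of Regularity

Subsection 5.1 records why the rate in Theorem 1(a) is optimal. Subsection 5.2 determines the rate when (1) is dropped. We state the lower bounds for $K\le n/2$; transposing $P$ gives the other case. The items are no longer numbered in order of their scores.

### 5.1. Optimality for Regular Matrices

The following bound is known (Chen and Suh 2015, Shah and Wainwright 2018). We include the argument to confirm that it applies within our classes.

**Proposition 2.** *Let $n\ge500$, $K\le n/2$ and $\delta=\min\{\frac14,\frac18\sqrt{\log n/(np)}\}$. Even if $G=G_0$, every estimator of the top $K$ items fails with probability at least $1/2$ on some $(1,1)$-regular matrix with $\Gamma_K=\delta$.*

*Proof.* For $S\subseteq[n]$, let $P^S_{ij}=\frac12+\delta(\mathbf 1\{i\in S\}-\mathbf 1\{j\in S\})$. The gaps of $P^S$ do not depend on the opponent, so it is $(1,1)$-regular. Consider the sets $S=[K-1]\cup\{m\}$ for $m\ge K$, of which there are at least $n/2$. For each, the law of the data has Kullback–Leibler divergence at most $6np\delta^2$ from the law under $P^{[K-1]}$. By Fano's inequality, the average error probability is at least $1-(6np\delta^2+\log2)/\log(n/2)\ge1/2$. ∎

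### 5.2. The Threshold Under Transitivity Alone

**Theorem 3.**

*(a) There is a polynomial-time algorithm that recovers the top $K$ items with probability at least $1-n^{-2}$, for every adversary and every SST matrix with*
$$\Gamma_K\ge\frac5{p^2}\sqrt{\frac{\log n}n}.$$

*(b) Let $n\ge500$, $K\le n/2$ and $p\le1/4$. For every estimator of the top $K$ items, there are an adversary and an SST matrix with*
$$\Gamma_K\ge\min\Big\{\frac1{16},\ \frac1{160\,p^2\sqrt n}\Big\}$$
*on which the estimator fails with probability at least $0.4$.*

For example, when $p=n^{-1/2}$ and there is no adversary, counting wins resolves gaps of order $n^{-1/4}\sqrt{\log n}$. Theorem 1 retains this rate against an adversary if the matrix is regular. For general SST matrices, no estimator resolves even a gap of $1/16$ once $n$ is large.

*Proof of (a).* Compare two items through their common opponents:
$$T_{ij}=\sum_{k:\ \{i,k\},\{j,k\}\in G}(Y_{ik}-Y_{jk}).$$
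Let $i$ be among the top $K$ items and let $j$ not be. All the gaps $\Delta_k(i,j)$ are nonnegative. Given the graphs, the mean of $T_{ij}$ is therefore at least
$$\sum_{k\ne i,j}\mathbf 1\big\{\{i,k\},\{j,k\}\in G_0\big\}\,\Delta_k(i,j).$$
This is a sum of independent variables in $[0,1]$, and its expectation is at least $p^2(n\Gamma_K-1)$. By Hoeffding's inequality, it falls more than $\sqrt{2n\log n}$ below its expectation with probability at most $n^{-4}$. Likewise, $T_{ij}$ falls more than $2\sqrt{n\log n}$ below its conditional mean with probability at most $n^{-4}$.

A union bound over the at most $n^2/4$ such pairs shows that, with probability at least $1-n^{-2}$, all of them satisfy
$$T_{ij}\ge(3-\sqrt2)\sqrt{n\log n}-1>0.$$
Rank each item $i$ by the number of $j$ with $T_{ij}>0$. This number is at least $n-K$ for the top $K$ items, and at most $n-K-1$ for the others. ∎

In the proof of (b), the adversary cancels the information in opponents that meet only one of two contenders. It also hides their roughly $np^2$ informative common opponents among order $n$ uninformative ones.

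*Proof of (b).* Let $\delta=\min\{\frac12,1/(20p^2\sqrt n)\}$.

*The matrix.* Designate $K-1$ champions, each of which beats every non-champion with probability one. Designate two contenders, and choose one of them uniformly at random as the *leader*. The other is the *runner-up*. Each of the remaining $N=n-K-1$ items is independently *strong*, *middle* or *weak*, with equal probabilities. The contenders beat these items with the following probabilities.

| Type | Leader | Runner-up |
|---|---|---|
| strong | $1/2$ | $1/2$ |
| middle | $1/2+\delta$ | $1/2$ |
| weak | $1/2+\delta$ | $1/2+\delta$ |

All pairs not yet specified are evenly matched. The rows of $P$ are entrywise nonincreasing in the order champions, leader, runner-up, strong, middle, weak. Thus $P$ is SST, and $\Gamma_K=\delta N_{\rm mid}/n$, where $N_{\rm mid}$ is the number of middle items.

*The adversary.* The adversary acts independently on each strong or weak item that is adjacent to neither contender in $G_0$.

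- With probability $p/(1-p)$, it joins the item to one contender: the leader if the item is strong, and the runner-up if it is weak.
- With probability $1/(4(1-p)^2)$, it joins the item to both contenders.
- Otherwise it does nothing.

The first two probabilities sum to at most $7/9$. Writing $q=p(1-p)$, an item meets the contenders in $G$ with the following probabilities.

| Type | Leader only | Runner-up only | Both |
|---|---|---|---|
| strong | $2q$ | $q$ | $p^2+1/4$ |
| middle | $q$ | $q$ | $p^2$ |
| weak | $q$ | $2q$ | $p^2+1/4$ |

*The information in the data.* The *record* of one of the $N$ items lists the contenders it meets and the outcomes of those comparisons. Given the identity of the leader, the records are independent and identically distributed. The rest of the data is independent of the records and the leader. We compare the laws of one record under the two choices of leader.

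An item meets only the leader with probability $4q/3$. It meets only the leader and loses with probability $\frac{2q}3(1+\delta)$. The two tables give the same two values for the runner-up. Records involving one contender therefore have the same probabilities under both choices. The same is true of the empty record, and of the records in which both contenders win or both lose.

Only the two records in which one contender wins and the other loses remain. Strong and weak items contribute equally to these two records, so their probabilities differ by exactly $p^2\delta/3$. Each has probability at least $\frac13\cdot\frac14\cdot\frac14=\frac1{48}$, from the strong items alone. The $\chi^2$ divergence between the two laws of a record is thus at most
$$2\cdot48\,(p^2\delta/3)^2\le11p^4\delta^2.$$

It follows that the Kullback–Leibler divergence between the two laws of the data is at most $11np^4\delta^2\le11/400$. By Pinsker's inequality, their total variation distance is at most $0.12$. Every estimator therefore fails to return the champions together with the leader with average probability at least $0.44$.

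Finally, $N\ge249$ and $n/8\le(N+1)/4$. Hoeffding's inequality gives
$$\mathbb P[N_{\rm mid}<n/8]\le\exp\Big(-\frac{(N-3)^2}{72N}\Big)\le0.04.$$
Hence some fixed choice of leader and types has $N_{\rm mid}\ge n/8$ and failure probability at least $0.4$. For this choice, $\Gamma_K\ge\delta/8$. ∎

## 6. Conclusion

A known link is not needed to rank against a monotone adversary. If different opponents measure each gap to within a constant factor, the rate of uniform sampling is attainable in polynomial time whenever $np$ grows polynomially. With smoothness, it is attainable within a factor $\log^2n$ down to polylogarithmic $np$. Transitivity alone does not suffice, and a constant gap then requires $p$ of order at least $n^{-1/4}$.

We do not know whether the factor $(\log n/\log np)^2$ or condition (2) can be removed from Theorem 1(b), and we have not optimized its requirement $np\gtrsim\log^7n$. The bounds in Theorem 3 differ by a factor $\sqrt{\log n}$. Our analysis also requires the adversary to fix the graph before any outcome is drawn, as in the standard model; schedules that react to outcomes are not covered.

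## References

Blum A, Spencer J (1995) Coloring random and semi-random $k$-colorable graphs. *J. Algorithms* 19.

Chen X, Gopi S, Mao J, Schneider J (2017) Competitive analysis of the top-$K$ ranking problem. *SODA*.

Chen Y, Fan J, Ma C, Wang K (2019) Spectral method and regularized MLE are both optimal for top-$K$ ranking. *Ann. Statist.* 47.

Chen Y, Suh C (2015) Spectral MLE: Top-$K$ rank aggregation from pairwise comparisons. *ICML*.

Cheng Y, Ge R (2018) Non-convex matrix completion against a semi-random adversary. *COLT*.

Fang S, Han R, Luo Y, Xu Y (2026) Recent advances in the Bradley–Terry model: Theory, algorithms, and applications. arXiv:2601.14727.

Feige U, Kilian J (2001) Heuristics for semirandom graph problems. *J. Comput. System Sci.* 63.

Filippi S, Cappé O, Garivier A, Szepesvári C (2010) Parametric bandits: The generalized linear case. *NeurIPS*.

Han R, Luo Y, Xu Y (2026) Bradley–Terry model under general comparison graphs. arXiv:2610.06237.

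Kallus N (2020) Generalized optimal matching methods for causal inference. *J. Mach. Learn. Res.* 21.

Kazerouni A, Wein LM (2019) Best arm identification in generalized linear bandits. arXiv:1905.08224.

Kelner J, Li J, Liu A, Sidford A, Tian K (2023) Semi-random sparse recovery in nearly-linear time. *COLT*.

Lee D, Makur A, Singh J (2026) Entrywise error bounds for spectral ranking with semi-random adversaries. arXiv:2605.23854.

Massey K (1997) Statistical models applied to the rating of sports teams. Honors thesis, Bluefield College.

Moitra A, Perry W, Wein AS (2016) How robust are reconstruction thresholds for community detection? *STOC*.

Pananjady A, Mao C, Muthukumar V, Wainwright MJ, Courtade TA (2020) Worst-case versus average-case design for estimation from partial pairwise comparisons. *Ann. Statist.* 48.

Shah NB, Balakrishnan S, Guntuboyina A, Wainwright MJ (2017) Stochastically transitive models for pairwise comparisons: Statistical and computational issues. *IEEE Trans. Inform. Theory* 63.

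Shah NB, Wainwright MJ (2018) Simple, robust and optimal ranking from pairwise comparisons. *J. Mach. Learn. Res.* 18.

Tropp JA (2012) User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Yang Y, Chen A, Orecchia L, Ma C (2024) Top-$K$ ranking with a monotone adversary. *COLT*. arXiv:2402.07445.

Yang Y, Ma C (2026) Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.
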